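# Testing for the Source of Serial Dependence in Binomial Time Series: Parameter Driven or Observation Driven?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binomial time series with logit link can acquire serial dependence from a latent Gaussian process or from feedback of its past responses. Feedback of strength $\epsilon$ is detectable in $n$ observations once $\epsilon\gg n^{-1/2}$. We determine how strong it must be before it can be told apart from a latent process with unspecified autocorrelations. The threshold remains $n^{-1/2}$ when the score for overdispersion has positive efficient variance, subject to an identifiability condition. For a binary series with a randomly assigned factor it is generically $n^{-1/4}$. For a binary series without regressors it is $n^{-1/6}$, unless the success probability is one half. It is then $n^{-1/8}$ for feedback at several lags and $n^{-1/12}$ for feedback at a single lag. In the last three cases we obtain the exact limit of the minimax error and tests that approach it. For example, the best test between a symmetric two-state Markov chain with small autocorrelation $\rho$ and the latent Gaussian class has error probabilities summing to $2\Phi(-5\sqrt n\,\rho^6)+o(1)$.

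## 1 Introduction

This paper is about deciding which mechanism produced the serial dependence in a binomial time series. Dunsmuir and He (2016a) give score tests for a latent Gaussian process, and Dunsmuir and He (2016b) give score tests for feedback from past responses. Both papers analyse the Oxford–Cambridge boat race series, and both reject independence, with supremum statistics 13.40 and 11.53 respectively. Neither asks which mechanism is at work, or whether any test could tell.

The answer matters in practice. A latent process biases ordinary logistic regression and leads to a likelihood that is costly to evaluate. Feedback has an explicit likelihood, and it means that one success changes the chance of the next.

Let $Y_t$ count the successes in $m_t$ trials and let $x_t$ be a vector of regressors. Given a state $W_t$, the density of $Y_t$ is

$$f(y_t\mid W_t)=\binom{m_t}{y_t}\exp\{y_tW_t-m_tb(W_t)\},\qquad b(w)=\log(1+e^w). \tag{1}$$

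In the terminology of Cox (1981), the model is *parameter driven* if

$$W_t=x_t^{\mathrm T}\beta+\alpha_t \tag{2}$$

and the responses are independent given the states. Here $\alpha_t$ is a zero-mean stationary Gaussian process with autocovariance $\gamma(h)$ and variance $\tau=\gamma(0)$. The *observation driven* alternative is the logistic autoregression in which (1) is the density given the past and

$$W_t=x_t^{\mathrm T}\beta_0+\epsilon\sum_{j=1}^q a_je_{t-j},\qquad e_t=Y_t-m_t\dot b(x_t^{\mathrm T}\beta_0). \tag{3}$$

For binary data without regressors, (3) is the autoregressive case of the BARMA model in Dunsmuir and He (2016b). With $q=1$ it covers every two-state Markov chain with positive transition probabilities.

The distinction goes back to true and apparent contagion (Feller, 1943). For panel data it is the problem of state dependence studied by Heckman (1981) and Chamberlain (1985). Cox and Wermuth (2002) sketch connections between latent Gaussian and quadratic exponential models for a fixed number of binary variables. Marsman et al. (2018) review the exact latent representation of the Ising model, in which the latent law is not Gaussian. Roudi, Nirenberg and Latham (2009) expand the divergence between a binary law and its pairwise approximation when successes are rare. To our knowledge, no rate of discrimination between (2) and (3) has been established. The difficulty is that $\gamma$ is free, so a latent process can imitate the autocovariances of a weak autoregression at all lags.

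Section 2 sets up the testing problem. Section 3 compares the scores of the two models and states the results. Section 4 illustrates them for a Markov chain and Section 5 concludes. The proofs are in the Appendix.

## 2 The Discrimination Problem

Fix $\beta_0$ and $a_1,\dots,a_q$ with $a_q\ne0$, and put $a_j=0$ for all other integers $j$. Let $Q_\epsilon$ be the law of (3), started with $e_t=0$ for $t\le0$. Thus $Q_0$ is ordinary logistic regression. Throughout, $\epsilon=\epsilon_n>0$ tends to zero.

Fix $K>\max(\|\beta_0\|,2q+1)$. Let $\mathcal P_K$ be the set of all laws (2) with

$$\|\beta\|\le K,\qquad \tau\le K,\qquad \sum_{h\in\mathbb Z}|\gamma(h)|\le K\tau .$$

The last requirement is a uniform version of the summability assumed by Dunsmuir and He (2016a). No parametric form is imposed on $\gamma$. The minimax error of discrimination is

$$\mathcal R_n=\inf_\varphi\Big\{\sup_{P\in\mathcal P_K}E_P\varphi+E_{Q_\epsilon}(1-\varphi)\Big\}, \tag{4}$$

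where $\varphi$ ranges over tests based on $Y_1,\dots,Y_n$. The value $1$ means that no test improves on guessing. Lower bounds on $\mathcal R_n$ remain true if the restrictions involving $K$ are removed.

Let $g_\lambda(0)=\lambda$ and $g_\lambda(h)=a_{|h|}$ for $h\neq0$. This sequence is an autocovariance exactly when $\lambda\ge\lambda_*$, where

$$\lambda_*=-\min_\omega\,2\sum_{j=1}^qa_j\cos(j\omega)\ \ge\ \max_j|a_j|>0. \tag{5}$$

We repeatedly use the formula of Price (1958). If $\phi$ has bounded derivatives of all orders and $\alpha\sim N(0,\Gamma)$, the derivative of $E\phi(\eta+\alpha)$ with respect to $\Gamma$ in direction $\Gamma'$ is $\frac12\sum_{s,t}\Gamma'_{st}E\,\partial_s\partial_t\phi(\eta+\alpha)$. Hence Taylor's theorem in $(\eta,\Gamma)$ applies to any order on the closed cone of covariance matrices.

## 3 Rates of Discrimination

### 3.1 Scores of the two models

**Condition 1.** The pairs $(m_t,x_t)$, which may depend on $n$, are nonrandom and uniformly bounded, with $m_t\ge1$. Their empirical distribution converges weakly to a law $H$ for which $\int xx^{\mathrm T}dH$ is nonsingular.

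Put $\sigma_t^2=m_t\ddot b(x_t^{\mathrm T}\beta_0)$. On a window $\Lambda$ of bounded length, Price's formula gives

$$\frac{P(y_\Lambda)}{Q_0(y_\Lambda)}=1+\sum_{t}\Big\{(\beta-\beta_0)^{\mathrm T}x_te_t+\frac\tau2(e_t^2-\sigma_t^2)\Big\}+\sum_{s<t}\gamma(t-s)e_se_t+O(\|\beta-\beta_0\|^2+\tau^2). \tag{6}$$

The terms in $\tau$ and $\gamma$ are the two components $S_{\tau,1}$ and $S_{\tau,2}$ of the score in Dunsmuir and He (2016a). For the autoregression,

$$\frac{Q_\epsilon(y_t\mid y_1,\dots,y_{t-1})}{Q_0(y_t)}=1+\epsilon e_t\sum_ja_je_{t-j}+O(\epsilon^2). \tag{7}$$

It follows that a bounded function of $Y_t$ with mean zero under $Q_0$ has mean $O(\epsilon^2)$ under $Q_\epsilon$, and that

$$E_{Q_\epsilon}e_te_{t-h}=\epsilon a_h\sigma_t^2\sigma_{t-h}^2+O(\epsilon^2),\qquad 1\le h<t. \tag{8}$$

To imitate (7), a latent process needs $\gamma(h)\approx\epsilon a_h$. By (5) its variance must then be at least about $\epsilon\lambda_*$. To first order, all that reveals it is the part of the overdispersion score that a change in $\beta$ cannot absorb, namely

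$$\chi_t=\tfrac12(e_t^2-\sigma_t^2)+J^{\mathrm T}I^{-1}x_te_t, \tag{9}$$

where $I=\int m\ddot b(x^{\mathrm T}\beta_0)xx^{\mathrm T}dH$ and $J=-\frac12\int mb^{(3)}(x^{\mathrm T}\beta_0)x\,dH$. Under $Q_0$ we have $n^{-1}\sum E\chi_tx_te_t\to0$ and $n^{-1}\sum E\chi_t^2\to V$. The constant $V$ is the limit of the variance $V_{n,1}$ in the "standard" test of Dunsmuir and He (2016a).

### 3.2 Series with regressors

**Condition 2.** The marginal law of a response under (2) equals its law under $Q_0$ for $H$-almost all $(m,x)$ only if $(\beta,\tau)=(\beta_0,0)$.

**Theorem 3.** *Assume Condition 1.*

*(a) If $\sqrt n\,\epsilon\to\theta<\infty$, then $\liminf\mathcal R_n\ge2\Phi(-\theta\lambda_*V^{1/2}/2)$. In particular, $\mathcal R_n\to1$ for every such $\theta$ when $V=0$.*

*(b) If $V>0$, Condition 2 holds and $\sqrt n\,\epsilon\to\infty$, then $\mathcal R_n\to0$.*

If $H(m\ge2)>0$, then $V>0$ because $\chi_t$ is a nonzero quadratic in $Y_t$. Condition 2 also holds in this case, because a nondegenerate binomial mixture is overdispersed.

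For binary data, $\frac12(e_t^2-\sigma_t^2)=\{\frac12-\dot b(x_t^{\mathrm T}\beta_0)\}e_t$. So $V=0$ exactly when $\frac12-\dot b(x^{\mathrm T}\beta_0)$ is linear in $x$ on the support of $H$. This always happens when the regression consists of a single factor.

**Condition 4.** All $m_t=1$, and $x_t$ is the indicator vector of the level of one factor. There are levels $x,x',u,u'$ with $\ddot b(u^{\mathrm T}\beta_0)\ne\ddot b(u'^{\mathrm T}\beta_0)$ such that $(x_{t-q},x_t,x_{t+q})$ takes each of the values $(x,u,x')$ and $(x,u',x')$ with positive limiting frequency.

If the levels are independent and identically distributed, this holds almost surely unless all levels have the same response variance.

**Theorem 5.** *Under Conditions 1 and 4, $\mathcal R_n\to1$ if $\sqrt n\,\epsilon^2\to0$, and $\mathcal R_n\to0$ if $\sqrt n\,\epsilon^2\to\infty$.*

The test uses the fact that, under feedback, the regressor at time $t$ affects the covariance of $Y_{t-q}$ and $Y_{t+q}$. It is a second-order analogue of Chamberlain's (1985) test for an effect of lagged regressors.

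### 3.3 Binary series without regressors

Now let $m_t=x_t=1$, $p=\dot b(\beta_0)$ and $v=p(1-p)$. Define an exponent $k$ by three cases:

- **Case (i):** $p\ne\frac12$. Put $k=3$.
- **Case (ii):** $p=\frac12$ and at least two $a_j$ are nonzero. Put $k=4$.
- **Case (iii):** $p=\frac12$ and only $a_q$ is nonzero. Put $k=6$.

We attach a coefficient $d_\lambda(S)$ to each finite set $S\subset\mathbb Z$. In cases (i) and (ii), for $|S|=k$,

$$d_\lambda(S)=-b^{(k)}(\beta_0)\sum_{t\in\mathbb Z}\Big\{\prod_{s\in S}g_\lambda(t-s)-\prod_{s\in S}a_{t-s}\Big\}. \tag{10}$$

In case (iii), for $S$ a translate of $\{0,q,2q,3q\}$,

$$d_\lambda(S)=a_q^4(\lambda^2+a_q^2)/128. \tag{11}$$

All other coefficients are zero. In particular, $d_\lambda(S)=0$ if $S$ has diameter greater than $3q$. Put

$$\langle d,d'\rangle=\sum_{S:\,\max S=0}v^{|S|}d(S)d'(S),\qquad \Delta^2=\min_{\lambda\ge\lambda_*}\langle d_\lambda,d_\lambda\rangle . \tag{12}$$

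In case (i) the sum in (10) equals $\lambda a_q^2$ at $S=\{-q,0,q\}$, and $b^{(3)}(\beta_0)=v(1-2p)$. In case (ii) it equals $\lambda a_q^2a_j$ at $S=\{-q,0,j,q\}$ for $0<j<q$, and $b^{(4)}(0)=-1/8$. Hence in every case $d_\lambda\ne0$ for $\lambda>0$, the minimum in (12) is attained, and $\Delta>0$.

**Theorem 6.** *If $\sqrt n\,\epsilon^k\to\theta\in[0,\infty]$, then*

$$\mathcal R_n\to2\Phi(-\theta\Delta/2).$$

*The threshold for discrimination is therefore $n^{-1/6}$ in case (i), $n^{-1/8}$ in case (ii) and $n^{-1/12}$ in case (iii).*

The limit does not depend on $K$. For $q=1$ we have $\lambda_*=2|a_1|$, only one set contributes to (12), and the lag-one autocorrelation of the chain is $\rho\sim va_1\epsilon$. This gives the following.

**Corollary 7.** *For a two-state Markov chain with $p$ fixed and $\rho=\rho_n\to0$,*

$$\mathcal R_n=\begin{cases}2\Phi\big(-|1-2p|\,v^{-1/2}\sqrt n\,|\rho|^3\big)+o(1),&p\ne\frac12,\\[2pt] 2\Phi\big(-5\sqrt n\,\rho^6\big)+o(1),&p=\frac12.\end{cases}$$

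The proof of Theorem 6 has two main steps. Lemma 11 constructs a latent process of variance $\lambda\epsilon$ whose joint moments agree with those of (3) below order $\epsilon^k$, and shows that $d_\lambda$ is the first discrepancy. Lemma 12 shows that any latent process that comes this close has variance $O(\epsilon)$ and a discrepancy of the same form. The problem then reduces to testing a point against a half-line in a Gaussian shift model.

The proof also shows that the three rates are attained without knowing $\beta_0$, $\epsilon$ or the $a_j$. It is enough to reject $\mathcal P_K$ when the observed frequencies of words of length $3q+1$ are far from those of all its members.

## 4 Illustration

By (7) and Lemmas 9 and 10, the best test of a Markov chain against the independent series $Q_0$ has total error $2\Phi(-\sqrt n|\rho|/2)+o(1)$. Table 1 compares this with Corollary 7. The entries come from the limiting formulae, not from simulation, and should be read as orders of magnitude.

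**Table 1.** Series length at which the limiting total error equals 10%.

| $\rho$ | Against independence | Against $\mathcal P_K$, $p=0.8$ | Against $\mathcal P_K$, $p=0.5$ |
|---|---|---|---|
| 0.10 | $1.1\times10^3$ | $1.2\times10^6$ | $1.1\times10^{11}$ |
| 0.05 | $4.3\times10^3$ | $7.7\times10^7$ | $4.4\times10^{14}$ |

To first order, the least favourable latent process is a first-order moving average with a unit root. After a preliminary check of fit, the optimal test uses the average of $e_te_{t-1}e_{t-2}$ when $p\neq\frac12$, and the average of $e_te_{t-1}e_{t-2}e_{t-3}$ when $p=\frac12$.

## 5 Conclusions

The two components of the parameter driven score have different uses. The serial component detects dependence, but it responds to feedback in the same way. The overdispersion component, which Dunsmuir and He (2016a) found to have little power for binary data, carries all the first-order information about the source. When it degenerates, the length needed to identify the source rises from $\epsilon^{-2}$ to $\epsilon^{-4}$, $\epsilon^{-6}$, $\epsilon^{-8}$ or $\epsilon^{-12}$ in the designs treated here. For such a series with weak dependence, a significant supremum test is no reason to prefer a latent process to feedback.

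Some restriction on the latent law is needed for discrimination to be possible at all. A stationary two-state chain with $0<\rho<1$ embeds in continuous time, and its values at the integers are independent given its values at the half-integers. It is therefore exactly a parameter driven series with a non-Gaussian latent process.

We have not treated feedback with moving average terms. For designs with $V=0$ outside Theorems 5 and 6, such as seasonal dummies, Theorem 3 rules out the rate $n^{-1/2}$ but the exact rate remains open.

## 6 Appendix

Remainders are uniform in $t$, $n$ and the observed values. Condition 1 is assumed throughout.

### Three preliminary lemmas

The first lemma uses the induction familiar from cluster expansions and the Lovász local lemma; see Scott and Sokal (2005).

**Lemma 8.** *Fix $D,N\ge1$. For every sufficiently large $L$, uniformly over $s\le t-L$ and over $P\in\mathcal P_K$ with $\gamma(h)=0$ for $|h|>D$,*

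$$P(y_t\mid y_s,\dots,y_{t-1})=P(y_t\mid y_{t-L},\dots,y_{t-1})+O(\tau^N)\qquad(\tau\to0).$$

*Proof.* Put $1+u_t=f(y_t\mid x_t^{\mathrm T}\beta+\alpha_t)/f(y_t\mid x_t^{\mathrm T}\beta)$, so that $|u_t|\le C\min(1,|\alpha_t|)$. Any set $S$ contains at least $|S|/(D+1)$ times at which the $\alpha_t$ are independent. Hence $|E\prod_{i\in S}u_i|\le\eta^{|S|}$, where $\eta=C\tau^{1/(2D+2)}$.

Let $Z_{s,t}=E\prod_{i=s}^t(1+u_i)$ and $r_{s,t}=Z_{s,t}/Z_{s,t-1}$, both equal to 1 when $t<s$. The conditional probability in the lemma is $f(y_t\mid x_t^{\mathrm T}\beta)\,r_{s,t}$. Expand the product and group the terms by the cluster containing $t$. This gives

$$r_{s,t}=1+\sum_SE\Big(\prod_{i\in S}u_i\Big)\prod_{i=\min S-D}^{t-1}r_{s,i}^{-1}, \tag{13}$$

where $S\subset[s,t]$ has maximum $t$ and successive gaps at most $D$. There are at most $D^j$ such sets of size $j$, and for these the last product has at most $jD$ factors. Induction on $t$ gives $|r_{s,t}-1|\le\sum_{j\ge1}(D2^D\eta)^j\le\frac12$ for small $\eta$.

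Let $\delta_\ell$ be the supremum of $|r_{s,t}-r_{s',t}|$ over $s,s'\le t-\ell$. We claim that $\delta_\ell\le\eta^{\ell/(2D)}$, which is clear for $\ell\le0$. A set of size $j$ with $jD\le\ell$ occurs in both sums (13), and its two products differ by at most $jD2^{jD+1}\delta_{\ell-jD}$. If $jD>\ell$, each product is at most $2^{jD}$. By induction on $\ell$, for small $\eta$,

$$\delta_\ell\le\sum_{j\ge1}D^j\eta^j\,jD\,2^{jD+1}\eta^{(\ell-jD)/(2D)}=\eta^{\ell/(2D)}\sum_{j\ge1}2jD\,(D2^D\eta^{1/2})^j\le\eta^{\ell/(2D)}.$$

Take $\ell=L\ge4D(D+1)N$. ∎

**Lemma 9.** *Write $P_n(y_t\mid y_1,\dots,y_{t-1})/Q_\epsilon(y_t\mid y_1,\dots,y_{t-1})=1+\xi_t$. Suppose that $\xi_t\to0$ uniformly and $\sum_t\xi_t^2\to\delta^2$ in $Q_\epsilon$-probability, with $\delta\ge0$. Then the least total error in testing $P_n$ against $Q_\epsilon$ tends to $2\Phi(-\delta/2)$.*

*Proof.* The $\xi_t$ are martingale differences under $Q_\epsilon$. The martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2) gives $\sum\xi_t\to N(0,\delta^2)$ in distribution. So the log-likelihood ratio $\sum\log(1+\xi_t)$ tends to $N(-\delta^2/2,\delta^2)$. The least total error is $E_{Q_\epsilon}\min(1,dP_n/dQ_\epsilon)$, and the result follows. ∎

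**Lemma 10.** *Fix $L$. Let $X_t$ be uniformly bounded functions of $(Y_{t-L},\dots,Y_t)$, which may depend on $t$ and $n$, and put $\Sigma=\sum_tX_t$.*

*(a) $\operatorname{Var}\Sigma=O(n)$, uniformly over $\mathcal P_K$ and over $Q_\epsilon$ with $\epsilon$ small.*

*(b) Suppose the law is $Q_\epsilon$, or is $P_n\in\mathcal P_K$ with $(\beta_n,\tau_n)\to(\beta_0,0)$. The series can be coupled to one with law $Q_0$ and corresponding sum $\Sigma^0$ so that $\Sigma-\Sigma^0$ has mean $o(n)$ and variance $o(n)$.*

*Proof.* Generate $Y_t$ and the independent series $Y_t^0$ by quantile transforms of the same independent uniform variables $U_t$. In the situation of (b), $\Pr(Y_t\ne Y_t^0)\to0$ uniformly, which gives the claim about the mean.

Under $P$, condition on the latent process. The summands are then $L$-dependent, so the expected conditional variance is $O(n)$ in (a) and $o(n)$ in (b). The conditional mean has bounded partial derivatives in the $\alpha_t$, whose covariance matrix has norm at most $K\tau$. By the Gaussian Poincaré inequality its variance is $O(n\tau)$.

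Under $Q_\epsilon$, call $t$ good if $U_t$ gives $Y_t=Y_t^0$ for every possible past. These events are independent and have probability $1-O(\epsilon)$, and $q$ consecutive good times erase the past. Let $X$ be a function of $(U_s,Y_s)_{s\le t}$ and $X'$ a function of $(U_s,Y_s)_{s>t+jq}$, both bounded by 1. Then

$$|\operatorname{Cov}(X,X')|\le4(C\epsilon)^j. \tag{14}$$

Summing covariances proves (a). It also proves (b), since each summand of $\Sigma-\Sigma^0$ has second moment $O(\epsilon)$. ∎

### Proof of Theorem 3

(a) Take $\gamma=\epsilon g_{\lambda_*}$ and $\beta=\beta_0+\epsilon\lambda_*I^{-1}J$. By (5) this law is in $\mathcal P_K$ for small $\epsilon$. Apply Lemma 8 with $N=2$ and $L\ge q$. Then use (6) on the windows $[t-L,t]$ and $[t-L,t-1]$, truncated at time 1, and compare with (7). This gives

$$\xi_t=\epsilon\lambda_*\chi_t+O(\epsilon^2). \tag{15}$$

By Lemma 10, $\sum\xi_t^2\to\theta^2\lambda_*^2V$ in probability, and Lemma 9 applies.

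(b) By Lemma 10(a) and Chebyshev's inequality, it suffices to find a finite vector of averages whose means under $P$ and $Q_\epsilon$ differ by at least a fixed positive multiple of $\epsilon$, uniformly over $\mathcal P_K$. Put $r=\|\beta-\beta_0\|+\tau$.

Start with the averages of $x_te_t$ and $\chi_t$. Their means under $Q_\epsilon$ are $O(\epsilon^2)$. By (6), their means under $P$ are $I(\beta-\beta_0)-J\tau$ and $V\tau$, up to errors $o(1)r+O(r^2)$. Since $V>0$, these have joint norm at least $c_1r$ for $r\le r_0$ and large $n$, with $c_1,r_0>0$.

Next add the average of $e_te_{t-q}$. Its mean is $O(r)$ under $P$, and by (8) has modulus at least $c_2\epsilon$ under $Q_\epsilon$. For $r\le r_0$ the separation is therefore at least $\max\{c_1r-O(\epsilon^2),\,c_2\epsilon-O(r)\}\ge c_3\epsilon$.

For $r\ge r_0$, write $\delta=(\beta,\tau)$. Let $D_\delta(y,m,x)$ be the marginal probability of $y$ under $\delta$ minus that under $Q_0$. For fixed $\delta'$, the difference between the means of $n^{-1}\sum D_{\delta'}(Y_t,m_t,x_t)$ under $P$ and $Q_\epsilon$ converges to $\int\sum_yD_{\delta'}D_\delta\,dH$, uniformly in $\delta$. This limit is continuous in $\delta$, and by Condition 2 it is positive at $\delta=\delta'$. By compactness, finitely many $\delta'$ give a separation bounded away from zero. ∎

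### Proof of Theorem 5

Here $\frac12-\dot b(x_t^{\mathrm T}\beta_0)=z^{\mathrm T}x_t$ for some vector $z$, so $J=-Iz$ and $\chi_t=0$. By (15), $\sum\xi_t^2=O(n\epsilon^4)$, and Lemma 9 proves the first claim.

For the second claim, put $s=t+q$ and $Z=\sum_ja_je_{s-j}$. Under $Q_\epsilon$,

$$E(e_s\mid\text{past})=\epsilon\sigma_s^2Z+\tfrac12\epsilon^2b^{(3)}(x_s^{\mathrm T}\beta_0)Z^2+O(\epsilon^3).$$

Since $Z$ does not involve $e_{t-q}$, we have $Ee_{t-q}Z^2=O(\epsilon)$. By (8), only the term $j=q$ contributes to $Ee_{t-q}Z$ at first order. Therefore

$$E_{Q_\epsilon}e_{t-q}e_{t+q}=\epsilon^2a_q^2\sigma_{t-q}^2\sigma_t^2\sigma_{t+q}^2+O(\epsilon^3).$$

Average $e_{t-q}e_{t+q}$ over the times with pattern $(x,u,x')$, and subtract its average over those with pattern $(x,u',x')$. This statistic has mean exactly zero under every $P\in\mathcal P_K$, and mean of exact order $\epsilon^2$ under $Q_\epsilon$. Its variance is $O(1/n)$ by Lemma 10(a), so Chebyshev's inequality completes the proof. ∎

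### Moment expansions for binary series

From now on $m_t=x_t=1$. We replace $Q_\epsilon$ by its stationary version, which depends smoothly on $\epsilon$. The two versions have the same transitions, and their laws for the first $q$ values differ by $O(\epsilon)$, so $\mathcal R_n$ changes by $O(\epsilon)$.

Put $e_S=\prod_{t\in S}e_t$ and $\mu_\epsilon(S)=E_{Q_\epsilon}e_S$. Under $Q_0$ the $e_S$ form an orthogonal basis with $Ee_S^2=v^{|S|}$. So on any window $\Lambda$,

$$\frac{P(y_\Lambda)-Q_\epsilon(y_\Lambda)}{Q_0(y_\Lambda)}=\sum_{S\subset\Lambda}v^{-|S|}\{E_Pe_S-\mu_\epsilon(S)\}\,e_S. \tag{16}$$

For $P\in\mathcal P_K$ let $F(x)=E\dot b(x+\alpha_0)$. Put $\kappa_0=0$ and $\kappa_j=F^{(j)}(\beta)/F'(\beta)^j$ for $j\ge1$. For times $s_1<s_2<\cdots$, put $c_{ij}=F'(\beta)^2\gamma(s_j-s_i)$. Taylor expansion in the off-diagonal covariances, using Price's formula, gives

$$E_P\prod_i\{Y_{s_i}-F(\beta)\}\sim\sum\ \prod_{i<j}\frac{c_{ij}^{\,n_{ij}}}{n_{ij}!}\prod_i\kappa_{\deg i}. \tag{17}$$

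The sum is over loopless multigraphs, with $n_{ij}$ edges between $i$ and $j$. Keeping the graphs with fewer than $N$ edges leaves an error $O(\max|c_{ij}|^N)$, uniformly over $\mathcal P_K$.

Let $\kappa_j(\tau)$ denote $\kappa_j$ at the $\beta$ that solves $F(\beta)=p$. We need two monotonicity facts. The derivatives below follow from $\partial F/\partial\tau=F''/2$.

First, if $p\ne\frac12$, then for all $\tau\ge0$

$$\kappa_2'(\tau)=\frac{F^{(4)}F'^2-3F'''F''F'+2F''^3}{2F'^4}\ne0. \tag{18}$$

This is due to Shklyar (2015). His Lemma 10 states that the numerator has the sign of its argument $\beta$, for every $\tau\ge0$.

Second, if $p=\frac12$, then $\beta=0$, the even $\kappa_j$ vanish, and

$$\kappa_3'(\tau)=\frac{F^{(5)}F'-3F'''^2}{2F'^4}>0. \tag{19}$$

To see this, recall that the logistic law is a mixture of centred normal laws with a nondegenerate random variance $\Omega$ (Andrews and Mallows, 1974). With $M_j=(2\pi)^{-1/2}E(\tau+\Omega)^{-j-1/2}$, the numerator is $3(M_0M_2-M_1^2)$, which is positive by Cauchy–Schwarz.

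Finally, $\dot b(x)=\frac12+\frac x4-\frac{x^3}{48}+\frac{x^5}{480}-\cdots$. So for $p=\frac12$,

$$\kappa_3(\tau)=-8+2\tau+O(\tau^2),\qquad\kappa_5(\tau)=256+O(\tau). \tag{20}$$

**Lemma 11.** *For $\lambda>\lambda_*$ and small $\epsilon$ there is a law $P=P^\lambda_\epsilon\in\mathcal P_K$, with $\tau=\lambda\epsilon$ and $\gamma(h)=0$ for $|h|>D=(k+1)q$, such that for every finite $S$*

$$E_Pe_S-\mu_\epsilon(S)=\epsilon^kv^{|S|}d_\lambda(S)+O(\epsilon^{k+1}). \tag{21}$$

*Proof. Construction.* Put $\nu=\beta-\beta_0$. By (6), the linear parts of $E_Pe_0$ and $E_Pe_0e_h$ in $(\nu,\tau,\gamma)$ are $v\nu+\frac12b^{(3)}(\beta_0)\tau$ and $v^2\gamma(h)$. Set $\tau=\lambda\epsilon$ and solve order by order in $\epsilon$. This gives unique polynomials $\nu(\lambda,\epsilon)$ and $\gamma_h(\lambda,\epsilon)$ for $1\le h\le D$, of degree at most $k$ in $\epsilon$ and zero at $\epsilon=0$, that match these moments to those of $Q_\epsilon$ up to $O(\epsilon^{k+1})$. Their coefficients are polynomials in $\lambda$.

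Put $\gamma_h=0$ for $h>D$. By (14), (21) now holds whenever $|S|\le2$. By (8), $\gamma=\epsilon g_\lambda+O(\epsilon^2)$. Since $\lambda>\lambda_*$, the spectral density is positive and $P\in\mathcal P_K$ for small $\epsilon$. When $p=\frac12$, uniqueness gives $\nu=0$.

*Cases (i) and (ii).* Take a window $\Lambda$ extending $q$ steps beyond $S$ on each side. Let $\Gamma$, $G$ and $A$ be the matrices on $\Lambda$ whose $(t,s)$ entries are $\gamma(t-s)$, $g_\lambda(t-s)$ and $a_{t-s}$. Put $B(u)=b(\beta_0+u)-b(\beta_0)-pu$. On $\Lambda$,

$$P/Q_0=E\exp\sum_t\{e_t(\nu+\alpha_t)-B(\nu+\alpha_t)\}.$$

Absorb the factor $\exp(e^{\mathrm T}\alpha)$ as a shift of the Gaussian mean, as in the Kac–Hubbard–Stratonovich identity. This gives

$$\log(P/Q_0)=\nu\sum_te_t+\tfrac12e^{\mathrm T}\Gamma e-\Psi_P(\epsilon,\epsilon e),$$

$$\Psi_P(\epsilon,w)=-\log E\exp\Big\{-\sum_tB\big(\nu+\epsilon^{-1}(\Gamma w)_t+\alpha_t\big)\Big\}.$$

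Let $\zeta_t$ be the part of $\sum_ja_je_{t-j}$ that comes from times before $\Lambda$. It is zero except at the first $q$ times of $\Lambda$. Averaging over the stationary past,

$$\log(Q_\epsilon/Q_0)=\epsilon e^{\mathrm T}Ae-\Psi_Q(\epsilon,\epsilon e),$$

$$\Psi_Q(\epsilon,w)=-\log E\exp\sum_t\big\{w_t\zeta_t-B\big((Aw)_t+\epsilon\zeta_t\big)\big\}.$$

Both $\Psi_P$ and $\Psi_Q$ are smooth in $w$ and in small $\epsilon\ge0$. At $\epsilon=0$ their difference is $\sum_t\{B((Gw)_t)-B((Aw)_t)\}$ plus a function of the first $q$ coordinates of $w$.

Expand in $w=\epsilon e$ to degree $k$, and let $\mathcal E$ be the span of the $e_{S'}$ with $|S'|\le2$. In case (i), every monomial lies in $\mathcal E$ except the products of three distinct coordinates. In case (ii), both functions are even in $w$ and $e_t^2=\frac14$, so the only exceptions are the products of four distinct coordinates. Thus

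$$\log(P/Q_\epsilon)=R+\epsilon^k\sum_{|S'|=k}d^\Lambda(S')e_{S'}+O(\epsilon^{k+1}),$$

where $R\in\mathcal E$ and $R=O(\epsilon)$. If $|S|=k$, reading off the coefficient of $\prod_{s\in S}w_s$ shows that $d^\Lambda(S)$ is given by (10). Exponentiating,

$$(P-Q_\epsilon)/Q_0=R+\epsilon^k\sum_{|S'|=k}d^\Lambda(S')e_{S'}+O(\epsilon\|R\|+\epsilon^{k+1}).$$

By (16) and the construction, the projection of the left side on $\mathcal E$ is $O(\epsilon^{k+1})$. Hence $R=O(\epsilon^{k+1})$, and comparing coefficients in (16) proves (21).

*Case (iii).* Under $Q_\epsilon$ the $q$ residue classes of times are independent symmetric Markov chains, with correlation $\rho=\tanh(\epsilon a_q/4)$. By uniqueness, $\gamma_h=0$ unless $q$ divides $h$, so the classes are also independent under $P$. Moments factor over the classes and each nontrivial factor is $O(\epsilon)$. It therefore suffices to treat $q=1$.

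Odd moments vanish under both laws. For $S=\{s_1<\dots<s_{2l}\}$ put $C_{ij}=\rho^{s_j-s_i}/4$, so that $\mu_\epsilon(S)=C_{12}C_{34}\cdots C_{2l-1,2l}$. Inverting the two-point case of (17) gives

$$c_{ij}=C_{ij}\{1-\kappa_3^2C_{ij}^2/6+O(C_{ij}^4)\}+O(\epsilon^7). \tag{22}$$

Only graphs with all degrees odd contribute to (17). Let $N_i$ count the edges that span the gap between $s_i$ and $s_{i+1}$. Then $N_i\equiv i\pmod2$, and the graph contributes $O(\epsilon^{\min(7,\sum N_i)})$. The graphs with $N_i=0$ for all even $i$ sum to a product of pair moments, which is $\mu_\epsilon(S)+O(\epsilon^7)$.

Let $l=2$. We have $C_{13}=4C_{12}C_{23}$, $C_{24}=4C_{23}C_{34}$ and $C_{14}=16C_{12}C_{23}C_{34}$. So with $C_{ij}$ in place of $c_{ij}$, each graph is a multiple of $C_{12}^{N_1}C_{23}^{N_2}C_{34}^{N_3}$. The table lists all remaining graphs with $\sum N_i\le6$, apart from type $(1,2,3)$, which mirrors type $(3,2,1)$. Exponents denote multiple edges.

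| $(N_1,N_2,N_3)$ | Graphs | Multipliers, in the same order |
|---|---|---|
| $(1,2,1)$ | $14\cdot23$; $13\cdot24$; $12\cdot23\cdot24$; $13\cdot23\cdot34$; $12\cdot23^2\cdot34$ | $16$; $16$; $4\kappa_3$; $4\kappa_3$; $\kappa_3^2/2$ |
| $(3,2,1)$ | $12^3\cdot23^2\cdot34$; $12^2\cdot13\cdot23\cdot34$; $12\cdot13^2\cdot34$; $12^3\cdot23\cdot24$; $12^2\cdot13\cdot24$; $12^2\cdot14\cdot23$; $12\cdot13\cdot14$ | $\kappa_3^2\kappa_5/12$; $2\kappa_3^3$; $8\kappa_3^2$; $2\kappa_3\kappa_5/3$; $8\kappa_3^2$; $8\kappa_3^2$; $64\kappa_3$ |
| $(1,4,1)$ | $12\cdot23^4\cdot34$; $12\cdot23^3\cdot24$; $13\cdot23^3\cdot34$; $13\cdot23^2\cdot24$; $14\cdot23^3$ | $\kappa_5^2/24$; $2\kappa_3\kappa_5/3$; $2\kappa_3\kappa_5/3$; $8\kappa_3^2$; $8\kappa_3^2/3$ |

The first row sums to $\frac12(\kappa_3+8)^2$. At $\kappa_3=-8$ and $\kappa_5=256$, the second row sums to $0$ and the third to $2048/3$.

The correction in (22) matters only in the first row, and only for the edges $12$, $23$ and $34$. At $\kappa_3=-8$ these edges occur with total multipliers $0$, $16$ and $0$, counted with multiplicity. The correction therefore adds $-\frac{512}3C_{23}^2$ to the first row. Altogether,

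$$E_Pe_S-\mu_\epsilon(S)=C_{12}C_{23}^2C_{34}\big\{\tfrac12(\kappa_3+8)^2+512\,C_{23}^2\big\}+O(\epsilon^7). \tag{23}$$

By (20), this is $O(\epsilon^7)$ unless the four times are consecutive. In that case it equals $2\epsilon^2(\lambda^2+a_q^2)(\epsilon a_q/16)^4+O(\epsilon^7)$, in agreement with (11) and (21).

Finally let $l\ge3$. A graph that spans two even-numbered gaps has $\sum N_i\ge7$. The graphs that span exactly one given even-numbered gap sum to a difference (23) times at least one pair moment. So $E_Pe_S-\mu_\epsilon(S)=O(\epsilon^7)$. ∎

Let $\lambda^{(L)}$ be the least $\lambda$ for which $(g_\lambda(s-t))_{s,t=0}^L$ is nonnegative definite. For $L\ge q$ we have $\lambda^{(L)}\ge|a_q|$, and $\lambda^{(L)}\uparrow\lambda_*$ as $L\to\infty$ by Herglotz's theorem.

**Lemma 12.** *Fix $L\ge3q$. Suppose that $P_n\in\mathcal P_K$ and $E_{P_n}e_S-\mu_\epsilon(S)=O(\epsilon^k)$ for all $S\subset[-L,0]$. Then $\beta_n\to\beta_0$, the sequence $\lambda_n=\tau_n/\epsilon$ is bounded, and $\liminf\lambda_n\ge\lambda^{(L)}$. Moreover, (21) holds with $P=P_n$ and $\lambda=\lambda_n$ for all $S\subset[-L,0]$ with $|S|\ge3$.*

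*Proof. Step 1: $\tau_n=O(\epsilon)$.* The derivative of $\operatorname{Cov}(Y_0,Y_h)$ in $\gamma(h)$ is $E\,\ddot b(W_0)\ddot b(W_h)$. Both this derivative and $F'$ are bounded away from zero when $\beta$ and $\tau$ are bounded. Hence $\gamma_n(h)=O(\epsilon)$ for $1\le h\le L$. By (8) and (17),

$$F(\beta_n)=p+O(\epsilon^2),\qquad F'(\beta_n)^2\gamma_n(h)=\epsilon v^2a_h+O(\epsilon^2).$$

If $p=\frac12$, then $\beta_n=O(\epsilon^k)$, and in this step we may replace $\beta_n$ by $0$. We compare $P_n$ with $P_\epsilon^\lambda$ for one fixed $\lambda>\lambda_*$. Their moments on $[-L,0]$ agree up to $O(\epsilon^k)$.

In case (i), (17) shows that under either law the third central moment at times $\{-q,0,q\}$ is $\kappa_2(\tau)v^4a_q^2\epsilon^2+O(\epsilon^3)$. So $\kappa_2(\tau_n)-\kappa_2(0)=O(\epsilon)$.

In case (ii), choose $j<q$ with $a_j\ne0$ and consider the fourth cumulant at times $\{-q,0,j,q\}$. Up to $O(\epsilon^4)$, only the star centred at $0$ contributes, and it gives $\kappa_3(\tau)v^6a_q^2a_j\epsilon^3$. So $\kappa_3(\tau_n)-\kappa_3(0)=O(\epsilon)$.

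In case (iii), use the times $\{0,q,2q,3q\}$ and $C_{ij}=\rho^{j-i}/4$. Then (22) holds with error $O(\epsilon^6)$. The first row of the table gives, uniformly in $\tau_n\le K$,

$$E_{P_n}e_S-\mu_\epsilon(S)=\tfrac12(\rho/4)^4\{\kappa_3(\tau_n)+8\}^2+O(\epsilon^6).$$

Again $\kappa_3(\tau_n)-\kappa_3(0)=O(\epsilon)$.

By (18) and (19), the relevant derivative is bounded away from zero on $[0,K]$. So $\tau_n=O(\epsilon)$ in each case. It follows that $\nu_n=\beta_n-\beta_0=O(\epsilon)$ and $\gamma_n(h)/\epsilon\to a_h$ for $1\le h\le L$. Since $\gamma_n$ is nonnegative definite, $\liminf\lambda_n\ge\lambda^{(L)}$.

*Step 2: the expansion.* Let $M_S(\nu,\tau,\gamma)$ be the Taylor polynomial of degree $k$ of $E_Pe_S$ at the origin, where $\gamma=(\gamma(1),\dots,\gamma(L))$. For $\lambda>\lambda_*$, Lemma 11 gives

$$M_S\big(\nu(\lambda,\epsilon),\lambda\epsilon,\gamma(\lambda,\epsilon)\big)=\mu_\epsilon(S)+\epsilon^kv^{|S|}d_\lambda(S)+O(\epsilon^{k+1}). \tag{24}$$

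The coefficients of the powers of $\epsilon$ are polynomials in $\lambda$. So (24) holds for all real $\lambda$, uniformly on bounded sets, and we may put $\lambda=\lambda_n$. By Step 1, $E_{P_n}e_S=M_S(\nu_n,\tau_n,\gamma_n)+O(\epsilon^{k+1})$.

For the sets $\{0\}$ and $\{-h,0\}$, $1\le h\le L$, the Jacobian of $(M_S)$ in $(\nu,\gamma)$ is nonsingular at the origin. The hypothesis and (24) therefore show that $(\nu_n,\gamma_n)$ is within $O(\epsilon^k)$ of $(\nu(\lambda_n,\epsilon),\gamma(\lambda_n,\epsilon))$. For $|S|\ge3$, (6) shows that $M_S$ has no linear part, so this displacement changes $M_S$ by $O(\epsilon^{k+1})$. Now (24) gives (21). ∎

### Proof of Theorem 6

*Lower bound.* Let $\theta<\infty$, $\lambda>\lambda_*$ and $P=P_\epsilon^\lambda$. By (16) and (21), on any window $\Lambda$ of fixed length,

$$P/Q_\epsilon=1+\epsilon^k\sum_{S\subset\Lambda}d_\lambda(S)e_S+O(\epsilon^{k+1}).$$

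Choose $L\ge3q$ from Lemma 8 with $N=k+1$. Dividing the expressions for $[t-L,t]$ and $[t-L,t-1]$ gives

$$\xi_t=\epsilon^k\sum_{S:\,\max S=t}d_\lambda(S)e_S+O(\epsilon^{k+1}),\qquad t>L.$$

For $t\le L$ we have $\xi_t=O(\epsilon^k)$. By Lemma 10, $\sum\xi_t^2\to\theta^2\langle d_\lambda,d_\lambda\rangle$ in probability. Applying Lemma 9 and optimising over $\lambda$ gives $\liminf\mathcal R_n\ge2\Phi(-\theta\Delta/2)$. Since $\mathcal R_n\le1$, this settles $\theta=0$.

*Upper bound for $0<\theta<\infty$.* In each case $\{d_\lambda:\lambda\ge\lambda_*\}$ is a closed half-line. If $d$ is its point of least norm, then $\langle d,d_\lambda\rangle\ge\Delta^2$ for all $\lambda\ge\lambda_*$. By continuity, $\langle d,d_\lambda\rangle\ge\Delta^2-\eta_L$ for all $\lambda\ge\lambda^{(L)}$, where $\eta_L\to0$.

Fix $L\ge3q$ and $z>0$. For $S\subset[-L,0]$, let $\hat\mu(S)$ be the average of $e_{S+t}$ over $L<t\le n$, and put

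$$T_n=\sum_{S:\,\max S=0}d(S)\{\hat\mu(S)-\mu_\epsilon(S)\}.$$

Decide for $Q_\epsilon$ when both of the following hold:

$$\max_{S\subset[-L,0]}|\hat\mu(S)-\mu_\epsilon(S)|\le z/\sqrt n,\qquad T_n\le\epsilon^k\Delta^2/2.$$

Under $Q_0$, the variables $\sum_{\max S=t}d(S)e_S$ are stationary, finitely dependent martingale differences with variance $\Delta^2$. Hence $\sqrt n(T_n-ET_n)\to N(0,\Delta^2)$ under every sequence of laws covered by Lemma 10(b). With Lemma 10(a), the limiting error under $Q_\epsilon$ is at most $\Phi(-\theta\Delta/2)+C_L/z^2$.

Now take any sequence $P_n\in\mathcal P_K$. After passing to a subsequence, $\sqrt n\max_S|E_{P_n}e_S-\mu_\epsilon(S)|$ either tends to infinity or stays bounded. If it tends to infinity, the first requirement fails with probability tending to one, by Lemma 10(a).

If it stays bounded, Lemma 12 applies. Along a further subsequence $\lambda_n\to\lambda\ge\lambda^{(L)}$ and $\sqrt n\,E_{P_n}T_n\to\theta\langle d,d_\lambda\rangle$. The limiting probability of the second requirement is then at most $\Phi(-\theta\Delta/2+\theta\eta_L/\Delta)$. Letting $z\to\infty$ and then $L\to\infty$ gives $\limsup\mathcal R_n\le2\Phi(-\theta\Delta/2)$.

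*The case $\theta=\infty$.* There is a constant $c>0$ such that, for small $\epsilon$,

$$\inf_{P\in\mathcal P_K}\ \max_{S\subset[-3q,0]}|E_Pe_S-\mu_\epsilon(S)|\ge c\,\epsilon^k. \tag{25}$$

Otherwise Lemma 12 would give $d_\lambda=0$ for some $\lambda\ge|a_q|$, which was excluded in Section 3.3. The moments in (25) are an invertible linear function of the probabilities of words of length $3q+1$.

Reject $\mathcal P_K$ when the observed word frequencies are farther than $z/\sqrt n$ from the word probabilities of every member. By Lemma 10(a) this test has size $O(z^{-2})$, and by (25) its power tends to one. Letting $z\to\infty$ gives $\mathcal R_n\to0$. ∎
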